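\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\rr}{\mathbf r}
\newcommand{\cc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\epsilon}
\newcommand{\tl}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp regularity of Sinkhorn plans\\ across zero patterns and depths of reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of cooperative communication compute plans by running Sinkhorn scaling on a shared matrix, for a few steps or until convergence. Wang, Wang, Paranamana and Shafto proved that the limit is smooth when the zeros of the matrix stay fixed and an exact scaling exists. We remove both restrictions and determine the modulus of continuity, up to constant factors, at every input where the limit exists. If zeros may grow to $\e$ and the remaining data may move by $\delta$, the worst-case change after $t$ steps has order
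\[
\delta+\min\{\e K(t),\ t^{-1}+\e^{1/\ell}\},
\]
uniformly in $t$. Here $\ell$ counts the blocks in a longest chain of the matrix, and $K$ is an explicit product of powers of $t$ and its iterated logarithms. In particular, the limit has pointwise H\"older exponent exactly $1/\ell$. We also characterize the inputs at which it is smooth across patterns, and find its optimal H\"older class near all other inputs. Examples show that intermediate depths can be polynomially less robust than both one step and the limit.
\end{abstract}

\section{Introduction}

A teacher and a learner who reason about each other rely on shared knowledge of which data are consistent with which hypotheses. Wang et al.~\cite{WWPS} formalized this reasoning as Sinkhorn scaling of a non-negative matrix $M$ towards priors $\rr$ and $\cc$. In their account, models from pragmatics, pedagogy and robotics differ largely in the number of scaling steps. Two agents never hold exactly the same $(M,\rr,\cc)$, so the value of these models depends on how the plan responds to a disagreement.

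The main theorem of \cite{WWPS}, building on \cite{Luise}, says that the limiting plan is $C^\infty$ on the exactly scalable inputs with a fixed zero pattern. This leaves out a basic kind of disagreement, in which one agent considers a pairing impossible and the other considers it unlikely. It also leaves out inputs at which scaling drives a positive entry to zero, as in the inference from ``two'' to ``not three''. Continuity of the limit is known in such situations \cite{Sinkhorn72,GR,WWPS}, and Holmes \cite{Holmes} has recently given a precise analysis for two blocks. To our knowledge, no sharp estimate was known for general patterns, either for the limit or uniformly along the iteration.

We give such an estimate for all patterns, priors and depths. Section~\ref{sec:setup} introduces the invariants that govern it and reviews earlier results. Section~\ref{sec:analysis} states matching upper and lower bounds, and a necessary and sufficient condition for smoothness. Section~\ref{sec:examples} works out examples. All proofs are in the Supplementary Text.

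\section{Common ground as a graph of blocks}\label{sec:setup}

\subsection{Background on Sinkhorn scaling}

Let $n,m\ge2$. A \textbf{common ground} is a triple $G=(M,\rr,\cc)$, where $M$ is a non-negative $n\times m$ matrix with no zero row or column, and $\rr,\cc$ are positive probability vectors. A \textbf{scaling} of $M$ is a matrix $\diag(u)M\diag(v)$ with $u,v$ positive. Set $P^0=M$. For odd $t$, obtain $P^t$ from $P^{t-1}$ by rescaling the rows to have sums $\rr$. For even $t$, rescale the columns to have sums $\cc$. We call $\Phi_t(G)=P^t$ the \textbf{plan of depth $t$}.

We say that $G$ is \textbf{feasible} if some non-negative matrix with marginals $\rr,\cc$ has its support inside $\supp M$. We use the following classical result \cite{Csiszar,Pukelsheim}; for the support statement see also \cite[Lemma 2.6]{GWang}. \emph{The sequence $P^t$ converges if and only if $G$ is feasible. The limit $P=\Phi_\infty(G)$ then has marginals $\rr,\cc$, and its support is the union of the supports of all the matrices witnessing feasibility.}

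We write $\|\cdot\|$ for the largest absolute entry and $\|\cdot\|_1$ for the sum of absolute entries. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the unperturbed $G$. They do not depend on the depth or on the perturbation.

\subsection{Blocks and their heights}

Fix a feasible $G$, with limit $P$.

\begin{definition}
Join row $i$ to column $j$ when $P_{ij}>0$. The connected components of this bipartite graph are the \textbf{blocks}, numbered $1,\dots,k$. Block $a$ has rows $I_a$, columns $J_a$ and \textbf{mass} $w_a=\sum_{I_a}r_i=\sum_{J_a}c_j$. For $a\ne b$, draw an \textbf{arc} $a\to b$ if $M$ has a positive entry in $I_a\times J_b$. Let $\ell$ be the largest number of blocks on a directed path.
\end{definition}

This is the generalized Dulmage--Mendelsohn decomposition \cite{ALOW,HHS}. The graph is acyclic (Lemma~\ref{lem:cycle}) and depends only on $\supp M$, $\rr$ and $\cc$. We have $1\le\ell\le k\le\min(n,m)$. The exactly scalable inputs treated in \cite{WWPS} are those with $\ell=1$.

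For an arc $\alpha=(a\to b)$ and $h\in\mathbb R^k$, put $\nabla_\alpha h=h_b-h_a$. For a real function $\mu$ on the arcs, let $(\dv\mu)_a$ be its sum over arcs entering $a$ minus its sum over arcs leaving $a$. The next construction is a form of the iterated weight grading of Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP}.

\begin{definition}\label{def:heights}
Let $R_0$ be the set of all arcs and $Z_0=\emptyset$. As long as $R_p\neq\emptyset$, define the \textbf{heights of level $p$} by
\begin{equation}\label{eq:QP}
h^p=\argmin\Big\{\sum_a w_ah_a^2:\ \nabla_\alpha h\ge1\ (\alpha\in R_p),\ \ \nabla_\alpha h=0\ (\alpha\in Z_p)\Big\}.
\end{equation}
Let $T_p=\{\alpha\in R_p:\nabla_\alpha h^p=1\}$. A \textbf{multiplier} is a function $\mu$ that is non-negative on $T_p$, vanishes outside $T_p\cup Z_p$, and satisfies $(\dv\mu)_a=2w_ah^p_a$ for all $a$. Let $S_p$ consist of the arcs of $T_p$ on which some multiplier is positive. Continue with $R_{p+1}=T_p\setminus S_p$ and $Z_{p+1}=Z_p\cup S_p$.
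\end{definition}

Each program has a unique solution, and the procedure stops (Lemma~\ref{lem:heights}). For $t\ge1$, put $L_0(t)=t$ and $L_{p+1}(t)=1+\log L_p(t)$. Define
\begin{equation}\label{eq:K}
\xi(t)=\sum_p h^p\log L_p(t),\qquad
K(t)=\max_{a,b}e^{\xi_a(t)-\xi_b(t)},\qquad
\gamma=\max_{a,b}\,(h^0_a-h^0_b).
\end{equation}
If there are no arcs, we set $\xi=0$, $K=1$ and $\gamma=0$. In general
\[
K(t)\asymp t^{\gamma}L_1(t)^{\gamma_1}L_2(t)^{\gamma_2}\cdots,
\]
where $(\gamma,\gamma_1,\dots)$ is the lexicographically largest of the finite sequences $(h^p_a-h^p_b)_p$.

\subsection{Existing theories of robustness}

Table~\ref{tab:prior} summarizes the closest results. They fall into two groups.

\textbf{Exact scaling.} For positive kernels, the plan is analytic in the cost \cite{CPT}, the derivatives of the iterates converge \cite{PV}, and the iterates are stable in the marginals uniformly in depth \cite{DDD}. Duan, Lyu and Powell \cite{DLP} prove a Hellinger--Lipschitz bound in the kernel, with a constant that diverges as entries approach zero. They also prove stability of the scaling factors for matrices with zeros, provided the supports of every two rows overlap.

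\textbf{Scaling with vanishing entries.} G.~Wang \cite{GWang} proved the sharp $O(1/t)$ convergence rate for every feasible input. Our Lemma~\ref{lem:rate} adapts his entropy argument to perturbed inputs. The closest work is that of Holmes \cite{Holmes}. For two blocks joined by an arc, he describes the transition at depth $\e^{-1/2}$ caused by opening the zero block. His expansions include exact coefficients, so in that case they are finer than our bounds. He leaves several blocks to a conjecture. Iterated logarithms are known to govern the continuous flows of \cite{HKKP}, and gradient descent on exponential losses \cite{Soudry}. Those works suggest the form of Proposition~\ref{prop:growth}, which we prove for the Sinkhorn iteration itself.

\begin{table}[h]
\centering\small
\caption{Results on the dependence of Sinkhorn plans on the matrix}\label{tab:prior}
\begin{tabular}{llll}
\toprule
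Work & Inputs & Depth & Conclusion\\
\midrule
Wang et al.~\cite{WWPS} & $\ell=1$, pattern fixed & $\infty$ & smoothness\\
Duan et al.~\cite{DLP} & positive kernels & $\infty$ & Lipschitz bound\\
Holmes \cite{Holmes} & $k=\ell=2$ & all & transition profile\\
This paper & all feasible inputs & all & sharp modulus of continuity\\
\bottomrule
\end{tabular}
\end{table}

\section{Analyzing plans across zero patterns}\label{sec:analysis}

\subsection{Growth of the scaling factors}

Write $P^t=\diag(u^t)M\diag(v^t)$, where $u^t$ and $v^t$ are the accumulated row and column factors. A small new entry in position $(i,j)$ is initially magnified by about $u^t_iv^t_j$, so we first determine these factors.

\begin{prop}\label{prop:growth}
Let $G$ be feasible. For $i\in I_a$, $j\in J_b$ and $t\ge1$,
\[
u^t_i\asymp e^{\xi_a(t)},\qquad v^t_j\asymp e^{-\xi_b(t)}.
\]
In particular, $\max_{i,j}u^t_iv^t_j\asymp K(t)$.
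\end{prop}

This also gives the order of decay of every entry that vanishes in the limit.

\subsection{Sharp robustness at every depth}

\begin{definition}
A common ground $\tl G=(\tl M,\tl\rr,\tl\cc)$ is an \textbf{$(\e,\delta)$-perturbation} of $G$ if $\tl M_{ij}\le\e$ wherever $M_{ij}=0$, and each remaining entry of $\tl M,\tl\rr,\tl\cc$ is within $\delta$ of the corresponding entry of $M,\rr,\cc$. Let
\[
\omega_t(\e,\delta)=\sup\|\Phi_t(\tl G)-\Phi_t(G)\|,
\]
the supremum being over all such $\tl G$. We require $\tl G$ to be feasible only when $t=\infty$.
\end{definition}

Our main result determines this quantity.

\begin{thm}\label{thm:main}
Let $G$ be feasible, and suppose that $M$ has a zero entry. There is $\e_0>0$ such that, for all $\e,\delta\in[0,\e_0]$ and all integers $t\ge1$,
\begin{equation}\label{eq:main}
\omega_t(\e,\delta)\asymp\delta+\min\Big\{\e K(t),\ \frac1t+\e^{1/\ell}\Big\},
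\qquad
\omega_\infty(\e,\delta)\asymp\delta+\e^{1/\ell}.
\end{equation}
If $M$ is positive, the same estimates hold with $\e=0$.
\end{thm}

Thus a disagreement about priors or positive entries has a linear effect at every depth. A disagreement about zeros is amplified by further reasoning. Its final effect depends only on $\ell$, but its largest effect also depends on the masses of the blocks.

\begin{cor}\label{cor:uniform}
For every feasible $G$, as $\e\to0$,
\[
\sup_{t\geq 1}\omega_t(\e,\e)=\e^{1/(1+\gamma)+o(1)},
\qquad\text{and}\qquad
\ell\le1+\gamma\le\min\{2\ell-1,\ k\}.
\]
\end{cor}

\subsection{Smoothness and its failure}

The exponent $1/\ell$ compares a nearby input with $G$ itself. Regularity on a whole neighborhood of $G$ is governed by the number of blocks.

\begin{thm}\label{thm:smooth}
Let $G$ be feasible with $k$ blocks. For non-negative $\tl M$ near $M$, of any pattern, write $F(\tl M)=\Phi_\infty(\tl M,\rr,\cc)$.
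\begin{enumerate}
\item[(a)] If $k=1$, every common ground near $G$ is feasible. There $\Phi_\infty$ is the restriction of a real analytic function of the priors and of all $nm$ matrix entries.
\item[(b)] If $k\ge2$, then $F$ is not differentiable at $M$, even relative to the non-negative matrices.
\item[(c)] For all non-negative $M',M''$ in some neighborhood of $M$,
\[
\|F(M')-F(M'')\|\lesssim\|M'-M''\|^{1/k}.
\]
If $k\ge2$, no larger exponent is valid on any neighborhood of $M$.
\end{enumerate}
\end{thm}

Part (a) is the implicit function argument of \cite{Luise,WWPS}, and applying it block by block recovers the fixed-pattern theorem of \cite{WWPS}. Parts (b) and (c) show that smoothness across patterns holds only when $k=1$, and identify what replaces it.

\subsection{The effect of greedy data selection}

Agents with greediness $\lambda>0$ scale the entrywise power $M^{[\lambda]}$ \cite{WWPS}. Taking this power preserves the pattern, and hence $k$, $\ell$ and $K$. It maps $[0,\e]$ onto $[0,\e^\lambda]$ and is bi-Lipschitz near each positive entry. Therefore \eqref{eq:main} holds for these agents with $\e^\lambda$ in place of $\e$, and with constants that also depend on $\lambda$. When $M$ has a zero, the limiting plan has pointwise H\"older exponent exactly $\min\{1,\lambda/\ell\}$.

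\section{Examples}\label{sec:examples}

In each example $P$ is diagonal, so every block has one row and one column. We write $E_{ij}$ for a matrix unit.

\textbf{Nested meanings.} Let $M$ be the $n\times n$ upper triangular matrix of ones, with uniform priors. This models numerals read as ``at least''. Here $k=\ell=n$ and $h^0_a=a-(n+1)/2$, and there are no further levels. Hence
\[
\omega_t(\e,0)\asymp\min\{\e t^{n-1},\e^{1/n}\}.
\]
So the exponent $1/\min(n,m)$, which is valid at every feasible input, cannot be improved.

\textbf{Fragility at intermediate depth.} Take $M=I_4+E_{12}+E_{34}$ and $\rr=\cc=\frac12(\beta,1-\beta,1-\beta,\beta)$, where $\frac12<\beta<1$. Then $\ell=2$, $h^0=(\beta-1,\beta,-\beta,1-\beta)$ and $K(t)=t^{2\beta}$. Theorem~\ref{thm:main} gives
\[
\omega_t(\e,0)\asymp
\begin{cases}
\e t^{2\beta}, & t\le\e^{-1/(1+2\beta)},\\
1/t, & \e^{-1/(1+2\beta)}\le t\le\e^{-1/2},\\
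\e^{1/2}, & t\ge\e^{-1/2}.
\end{cases}
\]
The discrepancy rises from $\e$ to $\e^{1/(1+2\beta)}$ and then falls to $\e^{1/2}$. For this single matrix, the depth-uniform exponent takes every value in $(\frac13,\frac12)$ as the priors vary.

\textbf{A logarithmic loss.} Take $M=I_4+E_{12}+E_{32}+E_{34}$ with uniform priors. Then $h^0=\frac12(-1,1,-1,1)$. The arc $3\to2$ lies in $T_0$ but has multiplier zero, and the next level is $h^1=\frac12(1,1,-1,-1)$. Thus $K(t)=t(1+\log t)$, and
\[
\sup_t\omega_t(\e,0)\asymp\sqrt{\e\log(1/\e)},\qquad \omega_\infty(\e,0)\asymp\sqrt\e .
\]

\section{Conclusions}

The block graph and its masses determine the order of sensitivity of a Sinkhorn plan, at every feasible input and every depth. The limit is smooth across zero patterns exactly when its support is connected. In general it has H\"older exponent $1/\ell$ at the input, and exponent $1/k$ on a neighborhood when the priors are fixed. Over all depths together the exponent is $1/(1+\gamma)$, up to logarithmic factors. Our constants depend on the input, and we have not determined their optimal values.

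\section*{Broader Impact}

These results identify inputs at which a small disagreement about what is possible has a large effect on a cooperative model. They are worst-case statements about small perturbations, and do not conflict with the favorable average behavior in the simulations of \cite{WWPS}.

\appendix
\section*{Supplementary Text}

Throughout, $G$ is feasible and $\tl G$ is an $(\e,\delta)$-perturbation with $\e,\delta\le\e_0$. The number $\e_0$ is small and depends only on $G$. Tildes mark objects belonging to $\tl G$. Rows and columns are treated as disjoint sets of vertices. For a real function $z$ on these vertices and a matrix $Q$, put
\[
Q[z]_{ij}=Q_{ij}e^{z_i-z_j}.
\]

\section{Properties of Sinkhorn scaling}

The first lemma is a quantitative form of the level-set argument used to prove uniqueness of scalings.

\begin{lem}\label{lem:cut}
If $Q$ and $Q'$ are scalings, or limits of scalings, of the same non-negative matrix, then
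\[
\|Q'-Q\|\le\|(Q'-Q)\one\|_1+\|(Q'-Q)^\top\one\|_1 .
\]
\end{lem}

\begin{proof}
By continuity we may assume $Q'=Q[z]$. Put $D=Q'-Q$. By symmetry it suffices to bound an entry $D_{i_0j_0}>0$. Let $X$ be the set of vertices where $z\ge z_{i_0}$. Then $i_0\in X$ and $j_0\notin X$, and
\[
\sum_{i\in X}(D\one)_i-\sum_{j\in X}(D^\top\one)_j
=\sum_{i\in X,\,j\notin X}D_{ij}+\sum_{i\notin X,\,j\in X}(-D_{ij}).
\]
Every term on the right is non-negative, and $D_{i_0j_0}$ is one of them.
\end{proof}

In particular, a limit of scalings of $M$ with marginals $\rr,\cc$ must equal $\Phi_\infty(G)$.

\textbf{Marginal error.} For $t\ge1$, let $\err_t=\|P^t\one-\rr\|_1+\|(P^t)^\top\one-\cc\|_1$. One of the two terms is zero, and the next step corrects the other. Hence
\[
\err_{t+1}\le\|P^{t+1}-P^t\|_1=\err_t.
\]
This does not use feasibility, so $\tl\err_t$ is also non-increasing.

\textbf{Coordinates.} Choose a row $i_a$ in each block. On $\supp P$, the products $u^t_iv^t_j$ have positive limits. Since blocks are connected, $u^t_i/u^t_{i_a}$ and $v^t_ju^t_{i_a}$ have positive limits $u_i$ and $v_j$ for $i\in I_a$, $j\in J_a$. Put
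\[
A=\diag(u)M\diag(v),\qquad \tl A=\diag(u)\tl M\diag(v).
\]
Then $A=P$ on every $I_a\times J_a$. We have $P^t=A[z^t]$, where $z^t_i=\log(u^t_i/u_i)$ and $z^t_j=-\log(v^t_j/v_j)$. Row and column steps are, respectively, the updates
\begin{equation}\label{eq:update}
z_i\leftarrow\log r_i-\log\sum_jA_{ij}e^{-z_j},
\qquad
z_j\leftarrow\log\sum_iA_{ij}e^{z_i}-\log c_j .
\end{equation}
Each is non-expansive for $\|\cdot\|$. Likewise $\tl P^t=\tl A[\tl z^t]$, where $\tl z^0=z^0$ and the updates use $\tl A,\tl\rr,\tl\cc$.

\begin{lem}\label{lem:cycle}
Let $Q$ be a scaling of $\tl M$ with $Q_{ij}\asymp1$ on $\supp P$. Let $(i_1,j_1),\dots,(i_p,j_p)$, with $p\le k$, be positions such that $j_s$ and $i_{s+1}$ lie in the same block for all $s$, where $i_{p+1}=i_1$. Then
\[
\prod_sQ_{i_sj_s}\asymp\prod_s\tl M_{i_sj_s}.
\]
Moreover, the graph of blocks is acyclic.
\end{lem}

\begin{proof}
Write $Q=\tl A[z]$. On $\supp P$ we have $z_i-z_j=O(1)$, so $z$ varies by $O(1)$ within each block. Therefore $\sum_s(z_{i_s}-z_{j_s})=\sum_s(z_{i_{s+1}}-z_{j_s})=O(1)$, which proves the estimate.

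Apply it with $\tl M=M$ and $Q=P^t$. A directed cycle of arcs would give a product of entries of $P^t$ that is bounded away from zero, although each factor tends to zero.
\end{proof}

Let $g_a$ be the largest number of arcs on a path ending at $a$. Then $0\le g_a\le\ell-1$, and $\nabla_\alpha g\ge1$ for every arc $\alpha$.

\begin{lem}\label{lem:rate}
Put $\tau=\delta+\e^{1/\ell}$. For all $t\ge1$ we have $\tl P^t_{ij}\asymp1$ on $\supp P$, and
\[
\|\tl P^t-P\|\lesssim 1/t+\tau .
\]
In particular, $\|P^t-P\|\lesssim1/t$.
\end{lem}

\begin{proof}
We may assume $0<\tau<1$. The case $\tau=0$ then follows, because $G$ is a perturbation of itself of every size.

Let $z$ equal $g_a\log(1/\tau)$ on block $a$. Within blocks, $\tl A[z]=P+O(\e+\delta)$. Between blocks, an entry of $\tl A[z]$ is $O(\tau)$ if $M_{ij}>0$, and $O(\e\tau^{1-\ell})=O(\tau)$ otherwise. So $\|\tl A[z]-P\|\lesssim\tau$. Lemma~\ref{lem:cut}, applied to $\tl A[z]$ and $\tl P^t$, gives
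\begin{equation}\label{eq:errbound}
\|\tl P^t-P\|\le\tl\err_t+O(\tau).
\end{equation}

Let $p_*$ be the least positive entry of $P$, and fix $t_0$ with $\err_{t_0}<p_*/4$. The maps $\Phi_1,\dots,\Phi_{t_0}$ are continuous and $\tl\err_t$ is non-increasing. So, for small $\e_0$, the right side of \eqref{eq:errbound} is at most $p_*/2$ for all $t\ge t_0$. For $t<t_0$, continuity bounds $\tl P^t$ below on $\supp P$. Since all entries are at most one, the first assertion follows. In particular, the marginals of $\tl P^t$ are bounded away from zero.

Put $\Delta_t=D_{\rm KL}(P\,\|\,\tl P^t)$. By the first assertion and \eqref{eq:errbound},
\[
0\le\Delta_t\lesssim\tl\err_t+\tau .
\]
If step $t+1$ is a row step and $\rho=\tl P^t\one$, Pinsker's inequality gives
\[
\Delta_t-\Delta_{t+1}=\sum_ir_i\log\frac{\tl r_i}{\rho_i}
=D_{\rm KL}(\tl\rr\,\|\,\rho)+O(\delta\,\tl\err_t)
\ge\tfrac12\tl\err_t^{\,2}-O(\delta\,\tl\err_t).
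\]
Column steps are symmetric. Hence there is a constant $C$ such that $\tl\err_s\ge C\tau$ implies
\[
\Delta_s-\Delta_{s+1}\ge\tfrac14\tl\err_s^{\,2}\gtrsim\Delta_s^2 .
\]
Suppose $\tl\err_{2t}\ge C\tau$. By monotonicity, the last display holds for all $1\le s\le2t$, and these $\Delta_s$ are positive. Thus $1/\Delta_{s+1}-1/\Delta_s\gtrsim1$ for $s<2t$, and $\Delta_t\lesssim1/t$. Summing over $t\le s<2t$ now gives $t\,\tl\err_{2t}^{\,2}\le4\Delta_t\lesssim1/t$.

In either case $\tl\err_{2t}\lesssim1/t+\tau$. Monotonicity, the bound $\tl\err_1\le2$, and \eqref{eq:errbound} finish the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:growth}}

We first attach to $\xi(t)$ a flow on the arcs. We then show that the iteration stays within bounded distance of $\xi(t)$.

\begin{lem}\label{lem:heights}
The procedure in Definition~\ref{def:heights} is well defined and stops. There is a function $\mu(t)$ on the arcs with
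\begin{equation}\label{eq:xi}
2w_a\big(\xi_a(t+1)-\xi_a(t)\big)=(\dv\mu(t))_a+O(t^{-2}),
\end{equation}
such that each arc $\alpha$ is of one of two types:
\begin{enumerate}
\item[(i)] $\mu_\alpha(t)\asymp e^{-\nabla_\alpha\xi(t)}$ for all large $t$;
\item[(ii)] $\mu_\alpha(t)=0$ for all $t$, and $\sum_te^{-\nabla_\alpha\xi(t)}<\infty$.
\end{enumerate}
Moreover, $K(t)\gtrsim t^{\ell-1}$, and $K(s)\lesssim K(t)$ for $1\le s\le t$.
\end{lem}

\begin{proof}
If there are no arcs, the claims are immediate. Otherwise, $g$ satisfies the constraints of level $0$. Suppose the constraints of level $p$ can be satisfied. Strict convexity gives a unique $h^p$, and the Karush--Kuhn--Tucker conditions give a multiplier. By averaging, choose a multiplier $\mu^p$ that is positive on all of $S_p$. Since $R_p\neq\emptyset$, we have $h^p\ne0$, and
\[
0<2\sum_aw_a(h^p_a)^2=\sum_\alpha\mu^p_\alpha\nabla_\alpha h^p=\sum_{\alpha\in T_p}\mu^p_\alpha .
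\]
So $S_p\neq\emptyset$, and $R_{p+1}$ is strictly smaller than $R_p$.

Suppose the constraints of level $p+1$ were inconsistent. Farkas' lemma would give a function $\nu$ supported on $R_{p+1}\cup Z_{p+1}$, with $\dv\nu=0$, whose restriction to $R_{p+1}$ is non-negative and non-zero. For small $s>0$, the function $\mu^p+s\nu$ would be a multiplier of level $p$ that is positive somewhere on $T_p\setminus S_p$. This contradicts the definition of $S_p$. The procedure is therefore well defined and finite.

Put $\theta_p=1/(L_0\cdots L_p)$. Then $(\log L_p)'=\theta_p$ and $\theta_p'=O(t^{-2})$. Hence $\mu(t)=\sum_p\theta_p(t)\mu^p$ satisfies \eqref{eq:xi}.

Each arc $\alpha$ lies in $R_p\setminus R_{p+1}$ for exactly one $p$. For $q<p$ it lies in $T_q\setminus S_q$, so $\nabla_\alpha h^q=1$ and $\mu^q_\alpha=0$. There are two cases.

If $\alpha\in S_p$, then $\nabla_\alpha h^p=1$ and $\nabla_\alpha h^q=0$ for $q>p$. Thus $e^{-\nabla_\alpha\xi}=\theta_p$, while $\mu_\alpha(t)=(\mu^p_\alpha+o(1))\theta_p(t)$. This is type (i).

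Otherwise $\nabla_\alpha h^p=1+2\eta$ with $\eta>0$, and $\mu^q_\alpha=0$ for all $q$. Any fixed power of a later $L_q$ grows more slowly than every positive power of $L_p$. Hence
\[
e^{-\nabla_\alpha\xi}\lesssim\theta_pL_p^{-\eta}=L_p'L_p^{-1-\eta}.
\]
The right side is decreasing and integrable, so this is type (ii).

In both cases $e^{\nabla_\alpha\xi(t)}\gtrsim t$. Multiplying along a longest path gives $K(t)\gtrsim t^{\ell-1}$. Finally $\gamma\ge1$, so $t^\gamma L_1^{\gamma_1}L_2^{\gamma_2}\cdots$ is eventually increasing. This gives $K(s)\lesssim K(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
\textbf{Reduction to blocks.} Define
\[
x_a(t)=\frac1{2w_a}\Big(\sum_{i\in I_a}r_iz^t_i+\sum_{j\in J_a}c_jz^t_j\Big).
\]
As in Lemma~\ref{lem:cycle}, $z^t=x_a(t)+O(1)$ on block $a$. It therefore suffices to prove that $y(t)=x(t)-\xi(t)$ is bounded.

For $\alpha=(a\to b)$, let $f_\alpha(t)$ be the mass of $P^t$ on $I_a\times J_b$. Then
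\begin{equation}\label{eq:flow}
f_\alpha(t)\asymp e^{-\nabla_\alpha x(t)}=e^{-\nabla_\alpha\xi(t)}e^{-\nabla_\alpha y(t)} .
\end{equation}
Let $t\ge1$, suppose step $t+1$ is a row step, and put $\rho=P^t\one$. Lemma~\ref{lem:rate} gives $\rho=\rr+O(1/t)$, so
\[
2w_a\big(x_a(t+1)-x_a(t)\big)=\sum_{i\in I_a}r_i\log\frac{r_i}{\rho_i}
=w_a-\sum_{i\in I_a}\rho_i+O(t^{-2}).
\]
The columns $J_a$ of $P^t$ have total mass $w_a$, so the right side is $(\dv f(t))_a+O(t^{-2})$.

For a column step, put $\chi=(P^t)^\top\one$. The increment is then $\sum_{J_a}c_j\log(\chi_j/c_j)=\sum_{J_a}\chi_j-w_a+O(t^{-2})$, which again equals $(\dv f(t))_a+O(t^{-2})$. Subtracting \eqref{eq:xi} and writing $\varphi=f-\mu$, we obtain
\begin{equation}\label{eq:y}
2w_a\big(y_a(t+1)-y_a(t)\big)=(\dv\varphi(t))_a+O(t^{-2}).
\end{equation}
In particular, $\|y(t+1)-y(t)\|\le1$ for large $t$. Summing \eqref{eq:y} over $a$ and over time shows that $\sum_aw_ay_a(t)$ is bounded.

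By \eqref{eq:flow} and Lemma~\ref{lem:heights}, there are a constant $D>0$ and a summable sequence $\zeta_t\ge0$ such that, for every arc and all large $t$,
\begin{equation}\label{eq:sign}
\nabla_\alpha y(t)\ge D\ \Rightarrow\ \varphi_\alpha(t)\le\zeta_t,
\qquad
\nabla_\alpha y(t)\le-D\ \Rightarrow\ \varphi_\alpha(t)\ge0 .
\end{equation}
For type (i), this holds because $f_\alpha/\mu_\alpha\asymp e^{-\nabla_\alpha y}$. For type (ii), we have $\varphi_\alpha=f_\alpha\ge0$, and $f_\alpha\lesssim e^{-\nabla_\alpha\xi}$ whenever $\nabla_\alpha y\ge0$.

\textbf{A potential on cuts.} For a set $X$ of blocks, write $w(X)=\sum_{a\in X}w_a$. Put $\Lambda=(D+2)/\min_aw_a$ and
\[
V(y)=\max_X\Big\{\sum_{a\in X}w_ay_a-\Lambda\,w(X)\big(1-w(X)\big)\Big\}.
\]
Take $t$ large, and let $X$ attain the maximum for $y(t+1)$. For $a\in X$ and $b\notin X$, comparison with $X\setminus\{a\}$ and $X\cup\{b\}$ gives
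\[
y_a(t+1)\ge\Lambda\big(1-2w(X)+w_a\big),\qquad
y_b(t+1)\le\Lambda\big(1-2w(X)-w_b\big).
\]
Hence $y_a(t+1)-y_b(t+1)\ge D+2$, and so $y_a(t)-y_b(t)\ge D$. By \eqref{eq:sign}, arcs entering $X$ have $\varphi_\alpha(t)\le\zeta_t$, and arcs leaving $X$ have $\varphi_\alpha(t)\ge0$. Summing \eqref{eq:y} over $X$ yields
\[
V(y(t+1))-V(y(t))\le\sum_{a\in X}w_a\big(y_a(t+1)-y_a(t)\big)\le C(\zeta_t+t^{-2})
\]
for a constant $C$. Thus $V(y(t))$ is bounded above. Taking singletons in the definition of $V$ bounds each $y_a(t)$ above. Since $\sum_aw_ay_a(t)$ is bounded, each $y_a(t)$ is also bounded below.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}}

Put $\sigma_t=\delta+\e K(t)$ and $d^t=\tl z^t-z^t$. The next lemma shows that errors in the scaling factors accumulate at most linearly, and that this accumulation does not pass to the plan.

\begin{lem}\label{lem:short}
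For all $t\ge1$ we have $\|d^t\|\lesssim t\sigma_t$. If $t\sigma_t\le1$, then $\|\tl P^t-P^t\|\lesssim\sigma_t$.
\end{lem}

\begin{proof}
Let $s\ge1$. Where $M_{ij}>0$, we have $\tl A[z^s]_{ij}=(1+O(\delta))P^s_{ij}$. Where $M_{ij}=0$, Proposition~\ref{prop:growth} gives $0\le\tl A[z^s]_{ij}\lesssim\e K(s)$. Therefore
\begin{equation}\label{eq:frozen}
\|\tl A[z^s]-P^s\|\lesssim\sigma_s .
\end{equation}
Apply both the perturbed and the unperturbed update \eqref{eq:update} to $z^{s-1}$. For a row step, the results differ in coordinate $i$ by
\[
\log\tl r_i-\log\sum_j\tl A[z^s]_{ij}.
\]
The sum lies between $(1-O(\delta))r_i$ and $r_i+O(\sigma_s)$, so the difference is $O(\sigma_s)$. Column steps are symmetric. Non-expansiveness gives $\|d^s\|\le\|d^{s-1}\|+O(\sigma_s)$. Since $d^0=0$ and $\sigma_s\lesssim\sigma_t$ for $s\le t$, the first assertion follows.

Now put $\sigma=\sigma_t$ and assume $t\sigma\le1$. For $1\le s\le t$ we have $\|d^s\|\lesssim s\sigma\le1$. By \eqref{eq:frozen},
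\begin{equation}\label{eq:diff}
\tl P^s_{ij}-P^s_{ij}=P^s_{ij}\big(e^{d^s_i-d^s_j}-1\big)+O(\sigma).
\end{equation}
Outside $\supp P$ we have $P^s_{ij}\lesssim1/s$, so the right side is $O(\sigma)$. To treat $\supp P$, it remains to show that $d^t$ varies by $O(\sigma)$ within each block.

For odd $s$, sum \eqref{eq:diff} over row $i$. The left side sums to $\tl r_i-r_i$, so
\[
\sum_{j:\,P_{ij}>0}P^s_{ij}\big(e^{d^s_i-d^s_j}-1\big)=O(\sigma).
\]
Here $P^s_{ij}\asymp1$ and $d^s_j=d^{s-1}_j$. Also $(e^x-1)/x\asymp1$ for bounded $x$, with value $1$ at $x=0$. Consequently
\begin{equation}\label{eq:average}
d^s_i=\sum_{j:\,P_{ij}>0}\pi^s_{ij}\,d^{s-1}_j+O(\sigma),
\qquad \pi^s_{ij}\gtrsim1,\quad\sum_{j:\,P_{ij}>0}\pi^s_{ij}=1 .
\end{equation}
For even $s$, the same holds with rows and columns exchanged.

Fix a block $a$, and let $Y^s=(d^s_j)_{j\in J_a}$. For even $s$ with $2\le s\le t$, two applications of \eqref{eq:average} give
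\[
Y^s=\Pi_sY^{s-2}+O(\sigma).
\]
The matrix $\Pi_s$ is stochastic, and $(\Pi_s)_{jj'}\gtrsim1$ whenever $j$ and $j'$ have a common neighbor, including when $j=j'$. Since the block is connected, any product of $m$ consecutive matrices $\Pi_s$ has all entries at least some constant $\eta>0$. Such a product multiplies the oscillation $\max-\min$ of a vector by at most $1-\eta$, and no stochastic matrix increases oscillation.

Since $Y^0=0$, summing a geometric series shows that $Y^s$ has oscillation $O(\sigma)$ for every even $s\le t$. Take the largest even $s<t$ and apply \eqref{eq:average} to the remaining one or two steps. This shows that $d^t$ has oscillation $O(\sigma)$ on the whole block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.} Lemma~\ref{lem:rate} gives $\omega_t\lesssim\delta+1/t+\e^{1/\ell}$. Letting $t\to\infty$ for each feasible $\tl G$ gives the bound on $\omega_\infty$.

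It remains to prove $\omega_t\lesssim\sigma_t$. If $t\sigma_t\le1$, this is Lemma~\ref{lem:short}. Otherwise $1/t<\sigma_t$, and Lemma~\ref{lem:heights} gives
\[
\e^{1/\ell}\le\max\{1/t,\ \e t^{\ell-1}\}\lesssim\sigma_t .
\]
So the first bound implies the second.

\textbf{Lower bound in $\delta$.} Since $n,m\ge2$ and $P$ has no zero row or column, it has two positive entries in different rows and different columns. Move mass $\delta$ from one to the other, and let $\tl\rr,\tl\cc$ be the new marginals. Then $(M,\tl\rr,\tl\cc)$ is a feasible $(0,\delta)$-perturbation, with $\|\tl\rr-\rr\|=\|\tl\cc-\cc\|=\delta$. At each depth one marginal is matched exactly. Hence $\omega_t\ge\delta/\max(n,m)$ for $1\le t\le\infty$.

This completes the proof for positive $M$. Suppose from now on that $M$ has a zero. Since $\omega_t$ is monotone in both arguments, it suffices to prove the lower bound for $\delta=0$.

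\textbf{Lower bound from a cycle.} Replace every zero of $M$ by $\e$, keeping the priors. This perturbation is feasible. By Lemma~\ref{lem:rate}, we may apply Lemma~\ref{lem:cycle} to each $\tl P^t$.

Suppose first that $\ell=1$. If $k=1$, apply the lemma to a single zero position of $M$. If $k\ge2$, apply it to one position in $I_1\times J_2$ and one in $I_2\times J_1$. Either way, $\tl P^t_{ij}\gtrsim\e$ at some position where $M_{ij}=0$. So $\omega_t\gtrsim\e$ for all $t\le\infty$, as required.

Now let $\ell\ge2$, and take a path $a_1\to\dots\to a_\ell$. Choose a positive entry of $M$ for each of its arcs, and any position in $I_{a_\ell}\times J_{a_1}$. By acyclicity, $M$ vanishes at the last position. The product of these $\ell$ entries of $\tl P^t$ has order $\e$, so one of them is $\gtrsim\e^{1/\ell}$. The corresponding entries of $P^t$ are $O(1/t)$. Hence there are constants $C_1,C_2>0$ with
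\begin{equation}\label{eq:low1}
\omega_t(\e,0)\ge\|\tl P^t-P^t\|\ge C_1\e^{1/\ell}-C_2/t .
\end{equation}
Letting $t\to\infty$ in the second inequality proves the lower bound on $\omega_\infty$.

\textbf{Lower bound from amplification.} Still assuming $\ell\ge2$, fix a finite $t$. Replace every zero of $M$ by $\e'=\min\{\e,1/(tK(t))\}$ instead. Lemma~\ref{lem:short}, applied with $(\e',0)$, gives $\|d^t\|\lesssim1$. By Proposition~\ref{prop:growth}, at a zero position $(i,j)\in I_a\times J_b$ of $M$,
\[
\tl P^t_{ij}-P^t_{ij}=\tl P^t_{ij}\asymp\e'e^{\xi_a(t)-\xi_b(t)} .
\]
For large $t$, choose $(a,b)$ attaining the maximum that defines $K(t)$. Then $M$ vanishes on $I_a\times J_b$, since a positive entry would give $1\ge P^t_{ij}\asymp K(t)\gtrsim t$. For the finitely many remaining $t$, any zero position has $e^{\xi_a(t)-\xi_b(t)}\asymp K(t)$. In both cases
\begin{equation}\label{eq:low2}
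\omega_t(\e,0)\gtrsim\e'K(t)=\min\{\e K(t),1/t\}.
\end{equation}

If $C_1\e^{1/\ell}\ge2C_2/t$, then \eqref{eq:low1} gives $\omega_t\gtrsim1/t+\e^{1/\ell}$. Otherwise $1/t\asymp1/t+\e^{1/\ell}$, and \eqref{eq:low2} is the required bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For $\ell=1$ we have $\gamma=0$ and $\omega_t(\e,\e)\asymp\e$. Let $\ell\ge2$. Summing the constraints along a longest path gives $\gamma\ge\ell-1$.

The constraints of level $0$ are preserved by coordinatewise minima and maxima. Since $g\ge0$, replacing $h^0$ by $\min(h^0,g)$ cannot increase the objective in \eqref{eq:QP}. By uniqueness, $h^0\le g\le\ell-1$. Likewise $h^0\ge g-(\ell-1)\ge1-\ell$. Hence $\gamma\le2\ell-2$.

Suppose two consecutive values of $h^0$, in sorted order, differed by more than one. We could then slightly lower all values above the gap, or slightly raise all values below it, without violating a constraint. Either the upper values are all positive or the lower values are all negative, so one of these moves decreases the objective. This is impossible, so $\gamma\le k-1$.

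Finally, put $t_*=\lceil\e^{-1/(1+\gamma)}\rceil$. For $t\le t_*$ we have $\e K(t)\lesssim\e K(t_*)=\e^{1/(1+\gamma)+o(1)}$. For $t\ge t_*$ we have $1/t+\e^{1/\ell}\le2\e^{1/(1+\gamma)}$. Theorem~\ref{thm:main} now gives the upper bound, and taking $t=t_*$ gives the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
A non-negative matrix close to $M$ has support containing $\supp M$, so $F$ is defined near $M$.

\textbf{(a)} Here $A=P$. Consider the equations
\[
\tl A[z]\one-\tl\rr=0,\qquad \tl\cc-\tl A[z]^\top\one=0 .
\]
Set $z=0$ at the last column and drop that column's equation, which follows from the others. At $\tl G=G$ and $z=0$, the Jacobian in $z$ is the Laplacian of the bipartite graph with weights $P_{ij}$, with one row and the corresponding column deleted. The graph is connected, so this matrix is invertible.

The analytic implicit function theorem gives a solution $z(\tl G)$ for all nearby priors and all nearby real matrices $\tl M$. When $\tl M\ge0$, the matrix $\tl A[z(\tl G)]$ witnesses feasibility. It equals $\Phi_\infty(\tl G)$ by Lemma~\ref{lem:cut}.

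\textbf{(b)} If $\ell\ge2$, the estimate $\omega_\infty(\e,0)\asymp\e^{1/\ell}$ rules out a derivative. Let $\ell=1$, and let $E,E'$ be matrix units in $I_1\times J_2$ and $I_2\times J_1$. For $s>0$, the plan $P$ is a limit of scalings of $M+sE$, and also of $M+sE'$. So $F(M+sE)=F(M+sE')=P$, and a derivative would vanish on $E+E'$.

However, by Lemmas~\ref{lem:cycle} and~\ref{lem:rate}, the two new entries of $F(M+sE+sE')$ have product of order $s^2$. One of them is therefore $\gtrsim s$, a contradiction.

\textbf{(c)} Let $N=\{\tl M\ge0:\|\tl M-M\|\le\e_0\}$. Take a positive $\tl M\in N$ and put $Q=F(\tl M)$. Since $\rr\cc^\top$ witnesses feasibility, $Q$ is positive. It thus has one block and is a scaling of $\tl M$. By Lemma~\ref{lem:rate}, it satisfies the hypothesis of Lemma~\ref{lem:cycle}. We claim that
\begin{equation}\label{eq:entry}
Q_{ij}\lesssim\tl M_{ij}^{1/k}.
\end{equation}
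For a position within a block of $G$, this follows from Lemma~\ref{lem:cycle} with $p=1$.

For the other positions, regard each entry in $I_a\times J_b$, $a\ne b$, as a flow from $a$ to $b$. Rows $I_a$ and columns $J_a$ both have mass $w_a$, so these flows form a circulation. It is a sum of at most $nm$ non-negative flows around simple directed cycles. Hence $(i,j)$ lies on a cycle of length $p\le k$ whose entries are all at least $Q_{ij}/(nm)$. Lemma~\ref{lem:cycle} gives $Q_{ij}^k\le Q_{ij}^p\lesssim\tl M_{ij}$, which proves \eqref{eq:entry}.

For $s>0$, the matrix $Q+s(Q_{ij}/\tl M_{ij})E_{ij}$ is a scaling of $\tl M+sE_{ij}$, with marginal error $2sQ_{ij}/\tl M_{ij}$. By Lemma~\ref{lem:cut},
\[
\|F(\tl M+sE_{ij})-Q\|\le3sQ_{ij}/\tl M_{ij}.
\]
By (a), $F$ is smooth at positive matrices, so \eqref{eq:entry} gives $\|\partial F/\partial\tl M_{ij}\|\lesssim\tl M_{ij}^{1/k-1}$. For positive $M',M''\in N$, change one entry at a time and integrate:
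\[
\|F(M')-F(M'')\|\lesssim\sum_{i,j}\big|(M'_{ij})^{1/k}-(M''_{ij})^{1/k}\big|
\le nm\,\|M'-M''\|^{1/k}.
\]
Theorem~\ref{thm:main}, applied at each point of $N$, shows that $F$ is continuous there. The bound therefore extends to all of $N$.

For sharpness, let $k\ge2$ and number the blocks so that every arc increases the index. Form $M^*$ by adding an arbitrarily small positive number to one entry of $M$ in each $I_a\times J_{a+1}$. Put $A^*=\diag(u)M^*\diag(v)$, and let $z$ equal $sa$ on block $a$. Then $A^*[z]\to P$ as $s\to\infty$, so $F(M^*)=P$.

Thus $(M^*,\rr,\cc)$ has the same $k$ blocks, and they now lie on a single path. By Theorem~\ref{thm:main}, its modulus $\omega_\infty(\e,0)$ has order $\e^{1/k}$. Since $M^*$ can be chosen in the interior of any relative neighborhood of $M$, no larger exponent is possible.
\end{proof}

\end{document}
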